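# Near-Optimal Control with Correlated Arrival Probabilities Requires Quasi-Polynomially Many Simulations, with Application to Two-Sided Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong and Wang (2019) proved a prophet inequality for correlated arrival probabilities, using a policy computed by simulating the future, and applied it to two-sided matching. We ask whether simulation can produce a near-optimal online policy when the controlled system is small. We show that, in the worst case, it cannot do so at polynomial cost.

Let rewards lie in $[0,1]$, let the horizon $T$ be large, and let the arrival process be accessible only through a black-box simulator that can be conditioned on any history. For a platform with six states, coming within $\epsilon$ of the optimal online policy requires $T^{\Omega(\ln(1/\epsilon)/\ln\ln T)}$ sample paths, whenever $\exp(-T^{1/4})\le\epsilon\le(\ln T)^{-2}$. The same bound holds for two-sided matching, integral or fractional, with at most twelve supply units waiting at a time.

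With twelve capacitated resources, regret $T^{1-\alpha}$ against the optimal online policy requires superpolynomially many sample paths, for every fixed $\alpha\in(0,1)$. For integral matching with $w$ waiting units, $12\le w\le\frac1{10}\log_2T$, error $1/T$ requires $T^{2^{\Omega(w)}}$ sample paths. None of these bounds uses a complexity assumption.

## 1. Introduction

A prophet inequality compares a gambler, who must decide as rewards are revealed, with a prophet, who sees them all in advance. For independent non-negative rewards, the gambler can secure half of the prophet's expected reward (Krengel and Sucheston 1978). Truong and Wang (2019) let the arrival probabilities of customers depend on an arbitrary exogenous process. If these probabilities sum to at most $\bar{\mathcal T}$ on every sample path, their threshold policy earns a fraction $1/(1+\bar{\mathcal T})$ of the offline reward. They use this result to obtain a ratio of $1/4$ for two-sided matching with independent arrivals.

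Their policy never enumerates exogenous histories. It only samples future paths. This matters for task-assignment platforms, where demand may depend on a long history of weather, traffic and earlier requests, and where a simulator may be the only usable model.

It is natural to hope that more simulation can close the gap to the optimal online policy. The hope is strongest when few workers wait at any moment. The platform then controls only a handful of states, and with independent arrivals dynamic programming is fast. The remaining difficulty is the size of the exogenous history, which Monte Carlo methods usually handle well. We show that polynomially many simulations are nevertheless insufficient.

Our contributions are as follows. All bounds are worst-case, asymptotic, and concern black-box simulation with rewards in $[0,1]$.

- **Six states.** Additive error $1/T$ requires $T^{\Omega(\ln T/\ln\ln T)}$ sample paths (Theorem 1). Hence no fully polynomial approximation scheme exists. In the hard instances, only the last customer is correlated with the past.
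- **Two-sided matching.** The same bound holds with twelve waiting supply units, even for fractional matching (Theorem 3).
- **Regret.** With twelve capacitated resources, no policy using polynomially many sample paths has regret $T^{0.99}$ against the optimal online policy (Theorem 4).
- **Larger systems.** For $6\le m\le T^{1/10}$ states, the exponent of $1/\epsilon$ must grow linearly in $m$ (Theorem 2). For integral matching, the exponent must grow exponentially in the number $w$ of waiting units, for $12\le w\le\frac1{10}\log_2T$ (Theorem 5).

The main construction hides a bit that flips at rare times. Small incentives make the optimal policy follow every flip, so its value depends on the initial bit. A simulation can test for a flip only by leaving the path on which the flip occurs. As a result, one block of about $M\ln M$ periods multiplies the simulation cost by $\Omega(M)$, but divides the reward at stake by only $O(\ln M)$. We then chain such blocks.

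We do not prove matching upper bounds. Our results do not cover fewer than six states, and in particular do not cover optimal stopping. They do not exclude constant-factor approximations.

## 2. Literature Review

We review four related streams of work.

### 2.1 Online Matching

Papadimitriou, Pollner, Saberi and Wajc (2021) show that approximating the optimal online matching policy within some constant is PSPACE-hard. Their arrivals are independent, and the number of supply units is unbounded. Our main bound concerns a bounded number of waiting units, for which the independent problem is easy. Aouad and Ma (2022) give constant-factor guarantees under structured forms of correlation.

### 2.2 Simulation-Based Stopping and Control

For optimal stopping with rewards in $[0,1]$ and arbitrary dependence, Chen and Goldberg (2018) reach error $\epsilon$ with $\exp(O(\epsilon^{-2}))\,T^{O(1/\epsilon)}$ conditional sample paths. We use their simulator model. Estimators for general nested expectations have cost exponential in the nesting depth (Syed and Wang 2023).

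Kearns, Mansour and Ng (2002) prove an exponential lower bound for planning in general Markov decision processes. It relies on exponentially many states reachable through the controller's own actions. To our knowledge, no superpolynomial lower bound at inverse-polynomial additive error was known for a bounded number of controlled states.

### 2.3 Revenue Management

The closest positive result is due to Cetin, Chen and Goldberg (2025). For suitably normalized sparse packing problems with general correlations, they achieve a gap of $\epsilon T$ to the online optimum. Their number of simulations per decision is independent of $T$, but their bound is exponential in a power of $1/\epsilon$. Theorem 4 shows that the dependence on $1/\epsilon$ cannot be polynomial, even for twelve resources and unit demands.

### 2.4 Lower-Bound Techniques

Our hidden bit follows a broadcast process on a tree (Evans, Kenyon, Peres and Schulman 2000), although here the algorithm chooses the tree adaptively. Simulating a subproblem until its hidden bit must be read is an idea from composition theorems in query complexity (Ben-David and Kothari 2018; Gavinsky, Lee, Santha and Sanyal 2019). Enforcing logical constraints through rare demands, as in Section 5.4, follows reductions such as that of Papadimitriou et al. (2021). We prove all the versions that we need.

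## 3. Control with Correlated Arrivals

### 3.1 Problem Formulation

Write $[n]=\{1,\dots,n\}$. The horizon has at most $T$ periods. The exogenous history up to period $t$ is $S_t$, and its law does not depend on any decision.

The platform occupies one of $m$ states. In period $t$ it observes $S_t$, moves from its state $i$ to a state $j$ in a non-empty set $A_t(i,S_t)$, and earns $r_t(i,j,S_t)\in[0,1]$. Let $\mathsf{OPT}$ be the largest expected total reward of an online policy that knows the law of $S_T$.

### 3.2 Definition of Simulation Complexity

An algorithm knows the allowed moves and their rewards. It can call a *simulator*, which takes any possible history $S_t$ and returns an independent sample of $S_T$ given $S_t$. Its *cost* is the expected number of calls. Other computation is free.

**Definition 1.** An online algorithm has *accuracy* $\epsilon$ if its expected reward is at least $\mathsf{OPT}-\epsilon$. An estimator has accuracy $\epsilon$ if it returns a number within $\epsilon$ of $\mathsf{OPT}$ with probability at least $3/4$. The *simulation complexity* of a class is the least worst-case cost of achieving the given accuracy on every instance of the class.

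All our bounds hold for both online algorithms and estimators.

### 3.3 Emulators and a Bound on Simulation Cost

A *responder* holds a secret $s$ from a finite set, together with private random data. Its answer to a query is a function of the query, the secret and the data. For a transcript $\tau$, let $P_s(\tau)$ be the probability that it gives the answers in $\tau$ when asked the queries in $\tau$.

Some queries, whose answers do not involve the secret, may be declared *free*. The others are *paid*, and $Q$ denotes their number. We may restrict attention to a prefix-closed set of *admissible* query sequences.

**Definition 2.** A responder has *rate* $\kappa$ if it has an *emulator* of the following kind. The emulator is a randomized procedure that starts without knowing $s$ and may *read* $s$ at any time. For every $s$ and every admissible adaptive strategy, it produces the same law of transcripts as the responder, and
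$$\mathbb P(\text{it reads }s)\le\kappa\,\mathbb E[Q].$$

A *chain* of length $k$ acts on words $h=(h_1,\dots,h_k)$ from a finite set. Each prefix $(h_1,\dots,h_{\ell-1})$ has its own responder, with independent data. Its secret is $b_{\ell-1}$, and its answer to the paid query $h_\ell$ defines $b_\ell$.

The chain is itself a responder with secret $b_0$. It answers the paid query $h$ with $b_k$, and it forwards free queries. A query sequence for the chain is admissible if each member admits every sequence formed from its free queries and its pieces of the queried words.

**Lemma 1.** *If every member of a chain of length $k$ has rate $\kappa$, then the chain has rate $\kappa^k$.*

*Proof.* Condition on $b_0$ and on the data of levels $1,\dots,k-1$. The members at level $k$ then have fixed secrets and independent data.

Replace them, one at a time, by independent emulators. For any one member, the querying strategy together with all other members is a randomized strategy. Hence the law of the interaction is unchanged, and the bound in Definition 2 applies to each emulator. Summing, the expected number of secrets read is at most $\kappa\mathbb E[Q]$.

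Each such read is a paid query at level $k-1$, on a piece of a queried word. Repeat the argument for levels $k-1,\dots,1$. $\square$

**Lemma 2.** *Suppose there is a responder without a secret, with transcript probabilities $P_*$, such that for every $s$ and every admissible $\tau$:*

1. *$P_s(\tau)=P_*(\tau)$ if $\tau$ contains no paid query;*
2. *$P_s(\tau)\ge\frac45P_*(\tau)$ if $\tau$ contains exactly one paid query.*

*Then the original responder has rate $3/5$.*

*Proof.* On admissible transcripts with at most one paid query, put $P'_s=5P_s-4P_*$. These weights are non-negative, and summing over the answer to one further query preserves them. They therefore define conditional answer probabilities. Before the first paid query, $P'_s=P_*$.

The emulator follows $P_*$ until the first paid query. At that point, with probability $4/5$ it continues with $P_*$. Otherwise it reads $s$ and continues with $P'_s$. The mixture of these two laws is $P_s$. At a second paid query, it reads $s$ and from then on follows $P_s$ conditioned on the transcript.

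The transcript has the correct law. Since $\mathbb P(Q\ge2)\le\mathbb P(Q\ge1)$,
$$\mathbb P(\text{read})\le\tfrac15\mathbb P(Q\ge1)+\mathbb P(Q\ge2)\le\tfrac35\big(\mathbb P(Q\ge1)+\mathbb P(Q\ge2)\big)\le\tfrac35\mathbb E[Q].\qquad\square$$

Our hard instances share a common form. The exogenous process gradually reveals a word $h$, possibly with other randomness, all of known law. Certain *designated* customers arrive only after $h$ is complete. They have type $\theta(h)$ and can pay at most $R$ in total. Nothing else depends on $\theta$. Except in Section 5.3, $R=1$.

For $b\in\{0,1\}$, we draw the function $\theta=\theta_b$ at random, once, as part of the instance. Each instance opens with a decision $x\in[0,1]$, made before any randomness is revealed. Let $G(x)$ be the best expected reward given that decision. The family has *margin* $\gamma$ if there is a number $v$ such that, for both $b$, every realization of $\theta_b$, and every feasible $x$,
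$$G(b)=v-\gamma b,\qquad G(x)\le G(b)-\gamma|x-b|.\tag{1}$$
Finally, we specify a set of *balanced* words, and let $\delta$ be the probability that $h$ is unbalanced.

**Proposition 1.** *Suppose the family has margin $\gamma$, and that $\theta_b$, queried on balanced words, is a responder of rate $\kappa$ with secret $b$. Let $R\delta\le\epsilon\le\gamma/8$. Modify each instance by deleting the designated customers when $h$ is unbalanced. Then accuracy $\epsilon$ on the modified instances requires cost at least $1/(2\kappa)$.*

*Proof.* The deletion lowers each $G(x)$ by an amount between $0$ and $R\delta$. By (1), an online algorithm of accuracy $\epsilon$ has $\gamma\,\mathbb E|x-b|\le2\epsilon$, so $\mathbb E|x-b|\le1/4$. For an estimator, set $x=1$ if its output is below $v-\gamma/2$, and $x=0$ otherwise. Again $\mathbb E|x-b|\le1/4$.

A simulator call can be answered by sampling the known randomness and making at most one query to $\theta_b$, at a balanced word. Answer these queries with the emulator, and run the algorithm with the same coins for $b=0$ and $b=1$. The two runs agree until $b$ is read. Therefore
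$$\tfrac12\le\mathbb E_1[x]-\mathbb E_0[x]\le\mathbb P_0(\text{read})\le\kappa\,\mathbb E_0[Q].$$
Some realization of $\theta_0$ thus has cost at least $1/(2\kappa)$. $\square$

## 4. Lower Bounds

We construct control problems with two starting states, indexed by $a\in\{0,1\}$. Such a problem has *gap* $g$ if, for some $v$ and every realization of $\theta_b$, its optimal reward equals $v$ when $a=b$ and is at most $v-g$ when $a\ne b$.

Add an opening period in which the platform chooses the starting state $x$ and earns $g/2$ if $x=0$. The resulting family has margin $g/2$.

### 4.1 Six States

Fix integers $M\ge2$ and $k\ge1$, and set
$$K=\lceil2\ln M\rceil,\qquad\beta=\frac1{8K},\qquad\eta=\frac\beta6.$$

#### 4.1.1 The arrival process.

The word $h$ consists of $k$ *blocks*. Each block has $K$ *stages*, and each stage has $4M$ *steps*. A step reveals a uniform *label* in $[M]$ and then an *outcome* $y\in\{0,1,*\}$, with
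$$\mathbb P(y=0)=\mathbb P(y=1)=\beta/2.$$
All these draws are independent. A step with $y=*$ is *starred*. A word is balanced if each of its stages has at least $2M$ starred steps. Hoeffding's inequality gives
$$\delta\le kKe^{-M}.\tag{2}$$

Every possible sequence of completed steps has an independent uniform *key* in $[M]$. The keys are fixed as part of the instance. A step is a *hit* if its label equals the key of the sequence preceding it. For every choice of keys, each step is a hit with conditional probability $1/M$.

A block turns an input bit into an output bit as follows.

- If it contains an unstarred hit, the block *fires* at the first one. Its output is the outcome of that step.
- Otherwise, its output is the input plus the number of hits, modulo $2$.

Set $b_0=b$, let $b_\ell$ be the output of block $\ell$ on input $b_{\ell-1}$, and put $\theta_b(h)=b_k$.

**Lemma 3.** *On balanced words, $\theta_b$ has rate $(2/M)^k$.*

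*Proof.* By Lemma 1, it suffices to show that one block has rate $2/M$.

First consider a responder for a single stage, with secret $s\in\{0,1\}$. Its data are the keys within the stage. A free query asks for a key. A paid query names a stage word and receives $s$ plus its number of starred hits, modulo $2$. Call a query sequence admissible if every paid word has at least $M$ starred steps whose keys are never queried.

Let $P_*$ answer key queries in the usual way and answer paid queries with independent fair bits. Consider a transcript with one paid word, having $u\ge M$ starred steps with unqueried keys. Given the queried keys, these $u$ steps are independent hits with probability $1/M$ each. Thus
$$P_s(\tau)=\big(1\pm(1-2/M)^u\big)P_*(\tau)\ge(1-e^{-2})P_*(\tau)\ge\tfrac45P_*(\tau).$$
By Lemmas 2 and 1, the chain of $K$ stages has rate $(3/5)^K\le1/M$.

Now answer each of the first $M$ queries to the block as follows. Query the keys of all unstarred steps of the word. If one of these steps is a hit, return the outcome of the first. Otherwise, make one paid query to the chain and return its answer. This gives the correct output.

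These queries are admissible. Suppose the key of a starred step of one queried word is exposed by another word. The two words agree before that step, and the second is unstarred there. So it is the step at which they first differ. Each other word therefore exposes at most one starred key of the first, and every stage retains at least $2M-(M-1)>M$ unexposed starred keys.

Use the chain's emulator for these first $M$ queries. If a further query arrives, read the input bit and continue from the true conditional law given the transcript. The probability of reading is at most
$$\frac{\mathbb E[Q]}M+\mathbb P(Q>M)\le\frac2M\,\mathbb E[Q].\qquad\square$$

#### 4.1.2 The control problem.

The states are $F_a$ (free), $B_a$ (betting) and $L_a$ (locked), for $a\in\{0,1\}$. The starting states are $F_0$ and $F_1$. Put
$$\pi_r=(1-\beta/M)^r,\qquad g_\ell=(\eta\,\pi_{4MK})^{k-\ell}.$$
Each step takes two periods, and each block ends with one closing period.

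1. After a label is revealed, the platform may stay in $F_a$ or *bet* by moving to $B_a$.
2. After the outcome $y$ is revealed, $B_a$ moves to $F_{1-a}$ if $y=*$, and to $L_y$ otherwise.
3. At the close of block $\ell$, $L_a$ moves to $F_a$. The state $F_a$ earns $g_\ell(\frac16+\frac\eta2)$ and moves to $F_{a\oplus\zeta}$. Here $\zeta$ is a fresh exogenous bit with $\mathbb P(\zeta=0)=(1+\eta)/2$.

In all other cases the state is unchanged and nothing is earned. After the last block, the designated customer pays $1$ if the state is $F_{\theta(h)}$. The total reward is always at most $2$.

**Lemma 4.** *This problem has gap $g_0\ge(96K)^{-k}$.*

*Proof.* We show by backward induction that, after block $\ell$ closes, the value of $F_a$ is $c_\ell+g_\ell\mathbf 1(a=b_\ell)$. The constant $c_\ell$ does not depend on the keys or the history. For $\ell=k$, this holds with $c_k=0$.

Assume it for $\ell$. Within block $\ell$, subtract $c_\ell$ from all values and divide by $g_\ell$. Just before the closing period, $L_a$ is worth $\mathbf 1(a=b_\ell)$ and $F_a$ is worth $\frac23+\eta\mathbf 1(a=b_\ell)$.

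Until the block fires, let $\sigma$ be its input plus the number of hits so far, modulo $2$. Afterwards, let $\sigma$ be its output. Consider the policy that bets exactly at hits, as long as the block has not already fired. Under this policy, a starred hit flips both $a$ and $\sigma$, and a firing locks the platform to the output. With $r$ steps left, the policy's value in $F_a$ is therefore
$$U=\begin{cases}1-\pi_r+\pi_r\big(\frac23+\eta\mathbf 1(a=\sigma)\big)&\text{before firing},\\[2pt] \frac23+\eta\mathbf 1(a=\sigma)&\text{after firing}.\end{cases}\tag{3}$$
In both cases $U\ge2/3$, and changing $a$ changes $U$ by at most $\eta$.

We check that no single deviation helps. Let $U$ now denote (3) with one step fewer left and the current value of $\mathbf 1(a=\sigma)$.

*The step is not a hit, or the block has already fired.* The law of the output does not depend on this step's outcome, so locking to a fair bit is worth $1/2$. Not betting gives $U$. Betting gives at most
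$$\beta/2+(1-\beta)(U+\eta)\le U-\beta/6+\eta=U.$$

*The step is a hit and the block has not fired.* Betting gives $\beta+(1-\beta)U$. Not betting gives at most $\beta(\frac23+\frac\eta2)+(1-\beta)(U+\eta)$. The advantage of betting is at least $\beta(\frac13-\frac\eta2)-\eta\ge0$.

Thus (3) solves the Bellman equation. At the start of the block, $\sigma=b_{\ell-1}$, and the coefficient of $\mathbf 1(a=\sigma)$ is $\eta\pi_{4MK}$. This completes the induction. Finally, $\pi_{4MK}\ge1-4K\beta=1/2$ and $\eta=1/(48K)$. $\square$

**Theorem 1.** *Let $T$ be sufficiently large and $\exp(-T^{1/4})\le\epsilon\le(\ln T)^{-2}$. The simulation complexity of six-state control at accuracy $\epsilon$ is at least*
$$T^{\ln(1/\epsilon)/(12\ln\ln T)}.$$

*Proof.* Put $\Lambda=\ln(1/\epsilon)/\ln\ln T\ge2$. Take $M=\lfloor\sqrt T\rfloor$ and $k=\lfloor\Lambda/2\rfloor\ge\Lambda/4$. The horizon is $k(8MK+1)+2=o(T)$, and (2) gives $\delta\le\epsilon$.

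For large $T$ we have $96K\le(\ln T)^{3/2}$, so
$$g_0\ge\epsilon^{3/4}\ge48\epsilon.\tag{4}$$
Proposition 1 and Lemma 3 now give cost at least $\frac12(M/2)^k\ge T^{k/3}\ge T^{\Lambda/12}$. $\square$

Since $\mathsf{OPT}\le T$, a $(1-T^{-2})$-approximate policy has accuracy $1/T$. Theorem 1 therefore rules out multiplicative as well as additive fully polynomial schemes.

### 4.2 Many States

With more states, a simpler block loses almost none of the gap. Fix $q\ge2$. The word $h$ now has $k$ blocks, each consisting of $n$ independent uniform symbols $y_1,\dots,y_n\in\mathbb Z_q$. It is balanced if every symbol appears at least $4n/(5q)$ times in every block. Chernoff's bound gives
$$\delta\le kq\,e^{-n/(50q)}.\tag{5}$$

Every sequence of completed blocks has an independent uniform key $I\in[n]$. The next block maps $b_{\ell-1}$ to $b_\ell=b_{\ell-1}+y_I$ in $\mathbb Z_q$. As before, $b_0=b$ and $\theta_b(h)=b_k$.

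The states are $F_a,B_a,L_a$ for $a\in\mathbb Z_q$, and the starting states are $F_0$ and $F_1$. Before each symbol, the platform may move from $F_a$ to $B_a$. Before the last symbol of a block, it must do so. When the symbol $y$ appears, $B_a$ moves to $L_{a+y}$. At the close of the block, $L_a$ moves to $F_a$. The only reward is $1$ for finishing in $F_{\theta(h)}$.

**Lemma 5.** *On balanced words, $\theta_b$ has rate $(3/5)^k$. The control problem has gap $g=(1-1/q)^k\ge4^{-k/q}$.*

*Proof.* For a single query to a block, every answer has probability at least $4/(5q)$, whatever the secret. Apply Lemma 2 with uniform answers as $P_*$, and then Lemma 1.

From $F_b$, betting at position $I$ in every block earns $1$ surely. Now suppose a block begins in $F_a$ with $a\ne b_{\ell-1}$, and let $J$ be the position of the bet. If $J=I$, the mismatch persists. If $J\ne I$, the later of $y_I$ and $y_J$ is uniform given everything before it, so the mismatch ends with probability $1/q$. An initial mismatch thus survives all blocks with probability at least $(1-1/q)^k$. $\square$

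**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $T$ be sufficiently large, $6\le m\le T^{1/10}$, and $\exp(-T^{1/4})\le\epsilon\le1/64$. The simulation complexity of $m$-state control at accuracy $\epsilon$ is at least $\frac12\epsilon^{-cm}$.*

*Proof.* Take $q=\lfloor m/3\rfloor$, $n=\lfloor\sqrt T\rfloor$ and $k=\lfloor q\log_4(1/(16\epsilon))\rfloor$. The horizon is $k(2n+1)+2\le T$. We have $g\ge16\epsilon$, and (5) gives $\delta\le\epsilon$. Proposition 1 gives cost at least $\frac12(5/3)^k$, and $k=\Omega(m\ln(1/\epsilon))$. $\square$

## 5. Application to Two-Sided Matching Problems

### 5.1 Model

We combine the two-sided model of Truong and Wang (2019) with their model of correlated arrivals. In each period, the platform observes $S_t$, and at most one supply unit and one demand unit arrive. A supply unit waits for a known window of periods. A demand unit must be matched immediately to an available supply unit or rejected. Rewards lie in $[0,1]$, and pairs whose reward we do not specify are incompatible.

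The *width* is the largest number of windows that contain a common period. In the *fractional* model, units are divisible and rewards are linear. Supply arrivals are deterministic in all our instances. Definition 1 and Proposition 1 apply without change.

### 5.2 Twelve Waiting Units

We represent the platform's state by the supply unit that is left unmatched. Take the problem of Section 4.1.2, started in $F_0$. Let $N$ be its number of periods before the last customer, and let $v$ be its value when $b=0$. We describe the rewards before a final division by $3$.

1. A unit $u_{0,F_0}$ arrives, with an opening demand that pays $v-g_0/2$. The amount matched is $x$.
2. Each control period $t$ becomes a group of six periods, with its exogenous draw revealed at the start. For each state $j$, a unit $u_{t,j}$ and a demand $d_{t,j}$ arrive.
3. The demand $d_{t,j}$ pays $2$ with $u_{t,j}$. It pays $2+r_t(i,j)$ with $u_{t-1,i}$ whenever the move from $i$ to $j$ is allowed. The units $u_{t-1,i}$ leave at the end of the group.
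4. The designated demand pays $1$ with $u_{N,F_{\theta(h)}}$.

The width is twelve.

**Lemma 6.** *After division by $3$, this family has margin $g_0/6$ in both the integral and the fractional model.*

*Proof.* Let $V_t(i)\in[0,2]$ be the optimal future reward in the control problem from state $i$ after period $t$, given the history. Suppose amounts $z_i$ of the units $u_{t,i}$ remain after group $t$. We claim that the future matching reward is at most
$$12(N-t)+\sum_iz_iV_t(i).\tag{6}$$
This is clear for $t=N$.

In group $t$, let $f_{ij}$ be the amount of $d_{t,j}$ served by $u_{t-1,i}$, and let $e_j$ be the amount rejected. The group earns $12-2\sum_je_j+\sum_{i,j}f_{ij}r_t(i,j)$. It leaves an amount $e_j+\sum_if_{ij}$ of $u_{t,j}$. Since $V_t\le2$, the group's reward plus the bound (6) is at most
$$12(N-t+1)+\sum_{i,j}f_{ij}\big(r_t(i,j)+V_t(j)\big).$$
The sum $\sum_jf_{ij}$ is at most the remaining amount of $u_{t-1,i}$. Taking expectations and using the Bellman equation proves (6) for $t-1$.

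If exactly one whole unit remains, following the optimal control policy attains (6) with integral matches. If none remains, matching each $d_{t,j}$ to $u_{t,j}$ attains it. Therefore
$$G(x)\le12N+x(v-g_0/2)+(1-x)V_0(F_0),$$
with equality for $x\in\{0,1\}$. By Lemma 4, this gives (1) with $\gamma=g_0/2$ before scaling. $\square$

**Theorem 3.** *Under the conditions of Theorem 1, the same lower bound holds for two-sided matching of width twelve, integral or fractional.*

*Proof.* Use the parameters of Theorem 1. The horizon is still $o(T)$, and (4) shows that the margin is at least $8\epsilon$. Apply Proposition 1 and Lemma 3. $\square$

### 5.3 Regret with Twelve Resources

Now consider the standard one-sided model. There are twelve resources with integer capacities, all available from the start. Each demand can take one unit of one compatible resource. An accuracy of $\epsilon T$ means regret at most $\epsilon T$ against the optimal online policy.

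**Theorem 4.** *There is an absolute constant $c>0$ such that, for all sufficiently small $\epsilon$ and all $T\ge1/\epsilon$, the simulation complexity of this model at accuracy $\epsilon T$ is at least*
$$(1/\epsilon)^{c\ln(1/\epsilon)/\ln\ln(1/\epsilon)}.$$
*This holds for integral and fractional matching. In particular, for each fixed $\alpha\in(0,1)$, regret $T^{1-\alpha}$ cannot be guaranteed with polynomially many simulations.*

*Proof.* Start from the instance of Lemma 6, and let $D$ be its number of supply units. Assign $u_{t,j}$ to the resource $(t\bmod2,j)$. The units of one resource have disjoint windows. Number them $1,\dots,C$, and give the resource capacity $C$. Make the following changes.

- A match that paid $r$ with unit $a$ now pays $r+2(C-a+1)$ with the resource.
- When window $a$ closes, insert a *disposal* demand that pays $2(C-a+1)$ with this resource.
- Then, with probability $1/(2D)$, hold an *audit*. It brings $C-a$ demands that each pay $4$ with this resource, after which the horizon ends.

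Divide each reward by the probability that its demand is reached. With probability at least $1/2$ no audit occurs, so the resulting rewards are at most $16D$.

Fix a policy and consider its decisions when no audit occurs. For a given resource, let $n_a$ be the amount used in window $a$, including disposal. Put $e_a=\sum_{a'\le a}(n_{a'}-1)$. The audit after window $a$ can serve exactly $C-a-e_a^+$ demands. Moreover,
$$\sum_a2(C-a+1)(n_a-1)=2\sum_ae_a.$$
Suppose that audits are served as fully as possible. Up to an additive constant, the expected reward is then the expected sum of the original rewards and of the terms
$$2e_a-4e_a^+=-2|e_a|$$
over all resources and windows.

Truncate the use of each unit as soon as it reaches $1$. This gives a feasible online policy for the two-sided instance, with the same opening decision. For each resource, it loses at most
$$\sum_a(n_a-1)^+\le2\sum_a|e_a|$$
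of the original reward. Conversely, any two-sided policy achieves $e_a=0$ throughout by disposing of its leftovers. So $G$ changes only by an additive constant. After dividing all rewards by $16D$, the margin is $g_0/(96D)$ and the horizon is $H=O(D)$.

Choose
$$M=\lfloor\epsilon^{-1/4}\rfloor,\qquad k=\Big\lfloor\frac{\ln(1/\epsilon)}{10\ln\ln(1/\epsilon)}\Big\rfloor.$$
Then $D=O(kMK)$. For small $\epsilon$, we have $H\le\epsilon^{-1/3}$, $g_0\ge\epsilon^{1/8}$ and $\delta\le\epsilon$, and the margin is at least $\epsilon^{1/2}$.

Finally, repeat every demand in $R=\lfloor T/H\rfloor$ consecutive periods, and multiply all capacities by $R$. Averaging a policy over the copies gives a fractional policy for the smaller instance. Repeating an integral policy gives an integral one. The margin is therefore multiplied by $R$, and becomes at least $\frac12T\epsilon^{5/6}\ge8\epsilon T$.

Also $R\delta\le\epsilon T$. Proposition 1, applied at accuracy $\epsilon T$, gives cost at least $\frac12(M/2)^k$. For the last statement, take $\epsilon=T^{-\alpha}$. $\square$

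### 5.4 Dependence on the Width

In the integral model, $w$ waiting units can represent exponentially many states.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for sufficiently large $T$ and $12\le w\le\frac1{10}\log_2T$, integral two-sided matching of width $w$ has simulation complexity at least $T^{c\,2^{w/4}}$ at accuracy $1/T$.*

*Proof.* Use the problem of Section 4.2 with
$$d=\lfloor w/4\rfloor,\qquad q=\lfloor2^d/3\rfloor,\qquad n=\lfloor T^{1/4}\rfloor,\qquad k=\lfloor\tfrac q4\log_4T\rfloor.$$
It has gap $g\ge T^{-1/4}$, and $N=k(2n+1)\le T^{0.3}$ periods before the last customer. Give its states distinct $d$-bit codes, with $F_0$ coded as $00\cdots0$ and $F_1$ as $10\cdots0$. Put
$$p=\frac1{2N},\qquad\rho=(1-p)^N\ge\frac12,\qquad\sigma=\frac{p}{2\cdot4^d},\qquad\gamma=\frac{\sigma\rho g}{2d}.$$

Each control period $t$ is replaced by the following events.

1. Its exogenous draw is revealed.
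2. For each $i\in[d]$, units $u_{t,i,0}$ and $u_{t,i,1}$ arrive, followed by a *selector* demand that pays $1$ with either. The unit left unmatched records bit $i$ of the state.
3. With probability $p$, an audit draws a uniform pair $(\xi,\xi')$ of $d$-bit strings. If $\xi\to\xi'$ is not an allowed move in this period, a demand arrives that pays $1$ with any of the units $u_{t-1,i,1-\xi_i}$ and $u_{t,i,1-\xi'_i}$. No demands arrive after an audit.
4. The units of period $t-1$ leave.

For $t=0$, bit $1$ has both units and a selector, while every other bit has only its unit $0$. This opening selector pays $1$ if it leaves unit $0$ unmatched, and $1-\gamma$ if it leaves unit $1$. Set $x=0$ in the first case, and $x=1$ otherwise, including rejection.

The designated demand draws a uniform $i\in[d]$. It pays $\sigma$ with the unit $u_{N,i,\xi_i}$, where $\xi$ is the code of $F_{\theta(h)}$. The width is at most $4d\le w$.

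Let $C$ be the expected number of selector and audit demands. Fix a deterministic policy and the word $h$, and follow the policy's decisions when no audit occurs. Call them *legal* if every selector is served and successive codes form allowed moves. Legal decisions can serve every audit demand.

Otherwise, consider the first violation. A rejected selector loses at least $1/2$ in expectation, which exceeds $\sigma+\gamma$. A forbidden move is the audited pair with probability at least $\frac12p\,4^{-d}=\sigma$, and the audit demand then cannot be served. In either case, the loss offsets anything the designated demand could pay.

Turn the policy into a control policy from $F_x$ by following it until its first violation, and making arbitrary allowed moves afterwards. Distinct codes differ in at least one bit. Lemma 5 therefore gives
$$G(x)\le C-\gamma x+\sigma\rho\Big(1-\frac gd\,\mathbf 1(x\ne b)\Big),$$
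with equality when $x=b$. Thus the family has margin $\gamma$.

For large $T$, we have $\gamma\ge T^{-0.6}/(16d)\ge8/T$. The horizon is $O(dN)\le T$, and (5) gives $\delta\le1/T$. Proposition 1 gives cost at least $\frac12(5/3)^k$, where $k=\Omega(2^{w/4}\ln T)$. $\square$

At $w=\lfloor\frac1{10}\log_2T\rfloor$, this bound is $\exp(T^{\Omega(1)})$. At the same width, an instance with explicitly given independent arrivals can be solved exactly in polynomial time, by dynamic programming over the subsets of waiting units.
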